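# How many constraints make a SARX parametrization globally identifiable?

Claude

*Autonomous unpublished manuscript*

**Summary.** Petreczky, Bako, Lecoeuche and Motchon showed that single-input single-output (SISO) switched ARX (SARX) systems are generically identifiable. We determine how far "generically" can be improved for noise-free systems with $p$ outputs and $D$ modes, started from rest, under arbitrary observed switching. For $D\ge2$, the least number of affine constraints on the coefficients which gives identifiability on the entire remaining parameter space is exactly $p(p+1)/2$, whatever the orders and the number of inputs. For $D=1$, at least $n_up(p+1)/4$ are needed, where $n_u$ is the input order. If each constraint must fix one coefficient, the least number is $\sum_{k=1}^p\lceil kD/(D-1)\rceil$, provided $D\ge2$ and $n_u\ge(5p-1)/2$. We also compute the codimension of the set of systems which are not determined by their input-output map. In the SISO case with $D\ge2$ it is $Dn_u$, whereas strong minimality fails in codimension $D-1$.

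**Keywords:** switched ARX systems, global identifiability, strong minimality, affine spaces of matrices, lower bounds

## 1 Introduction

A parametrization is identifiable if distinct parameter values produce distinct input-output behaviors. The family of all switched ARX systems of given orders does not have this property. Petreczky *et al* [1] proved that, in the SISO case, it suffices to delete the zero set of a polynomial. They also gave a Gröbner basis procedure which finds a set to delete. Two quantitative questions remain. How much must be deleted? And how much prior knowledge of the coefficients is needed if nothing is to be deleted?

**Contribution of the paper.** We work in the setting of [1]: there is no noise, the initial conditions are zero, and the switching signal is arbitrary and observed. Systems have $p$ outputs, $m$ inputs, $D$ modes and orders $n_y\ge n_u\ge1$. After constraints are imposed, the remaining parameters range over all real values.

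1. For $D\ge2$, the least number of affine constraints which gives an identifiable parametrization is $p(p+1)/2$ (Theorem 1).
2. Switching is what makes this number independent of the orders. For $D=1$ and $n_y=n_u=n$, it lies between $np(p+1)/4$ and $np(p+1)/2$ (Theorem 2).
3. For $D\ge2$, fixing $\sum_{k=1}^p\lceil kD/(D-1)\rceil$ suitable individual coefficients is enough. Fewer never suffice if $n_u\ge(5p-1)/2$ (Theorem 3).
4. For all values of $p,m,D,n_y,n_u$, we find the exact codimension of the set of systems which share their input-output map with another system of the same type (Theorem 4). Strong minimality, the sufficient condition used in [1], always fails on a set of strictly larger dimension (Theorem 5).

**Motivation.** Prior knowledge is commonly expressed by fixing coefficients or by imposing affine relations between them. Such constraints keep the model linear in its parameters. It is therefore useful to know how many are needed to guarantee uniqueness, whatever the true values of the other parameters may be. Our lower bounds hold for every choice of constraints, so no improvement of a procedure for selecting them can do better.

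**Related work.** The closest work is [1], which builds on the identifiability and realization theory of linear switched systems [2,3] and on the state-space form of Weiland *et al* [4]. Kon *et al* [5] study the corresponding realization of parameter-varying models. Vidal [6] and Mu *et al* [7] give excitation conditions, which concern the data rather than the parametrization. For time-invariant systems, Deistler and Schrader [8] and Bazanella *et al* [9] give uniqueness conditions for a given model structure. Counts of restrictions with a triangular pattern also occur for structural vector autoregressions [10], where the ambiguity to be removed is an orthogonal transformation. We know of no earlier determination of the numbers above for SARX systems.

Our main external tool is Meshulam's bound on affine spaces of matrices with rank bounded below [11]; see also de Seguins Pazzis [12]. The constructions adapt the classical Hessenberg test for controllability. Appendix D uses chain bases of the kind familiar from Brunovský [13].

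**Outline.** Section 2 gives the definitions and describes the classes of equivalent systems. Section 3 states the results and proves Theorem 1. Section 4 lists what remains open. The other proofs are in the appendices.

**Notations.** We write $e_i$ for the standard basis columns and put $\tau(r)=r(r+1)/2$. Affine subspaces are non-empty. We will use the inequality
$$\tau(r)+p(p-r)\ge\tau(p),\qquad 0\le r\le p. \tag{1}$$
It holds because $\tau(p)-\tau(r)$ is a sum of $p-r$ integers, each at most $p$.

## 2 Definitions and problem formulation

Put $Q=\{1,\dots,D\}$, $N=pn_y+mn_u$ and $K=DpN$.

**Definition 1** (SARX systems [1]). A SARX system of type $(n_y,n_u)$ is a family $\mathbf S=\{h_q\}_{q\in Q}$ of real $p\times N$ matrices
$$h_q=\begin{bmatrix}a_q^1&\cdots&a_q^{n_y}&b_q^1&\cdots&b_q^{n_u}\end{bmatrix},\qquad a_q^i\in\mathbb R^{p\times p},\quad b_q^i\in\mathbb R^{p\times m}.$$
Its response to modes $q_t\in Q$ and inputs $u_t\in\mathbb R^m$, $t\ge0$, is
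$$y_t=h_{q_t}\phi_t,\qquad \phi_t=\begin{bmatrix}y_{t-1}^T&\cdots&y_{t-n_y}^T&u_{t-1}^T&\cdots&u_{t-n_u}^T\end{bmatrix}^T,$$
where $y_t=0$ and $u_t=0$ for $t<0$. Two systems are *equivalent* if their responses agree for all sequences of modes and inputs.

We identify the set of these systems with $\mathbb R^K$.

**Definition 2** (Affine and entrywise parametrizations). An *affine parametrization* is an injective affine map $\mathbb R^d\to\mathbb R^K$. We identify it with its image $L$. Its *number of constraints* is $\operatorname{codim}L=K-d$. It is *entrywise* if $L$ is obtained by fixing some entries of the $h_q$ at constant values and leaving the others free. It is *identifiable* if no two distinct elements of $L$ are equivalent.

Let $E\in\mathbb R^{N\times p}$ and $B\in\mathbb R^{N\times m}$ insert a vector into the first output block and the first input block of the regressor, respectively. Let $J$ be the nilpotent matrix which moves every block one lag back, discards the oldest output and input, and puts zeros at lag one. The linear switched system associated with $\mathbf S$ is
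$$\phi_{t+1}=A_{q_t}\phi_t+Bu_t,\qquad y_t=h_{q_t}\phi_t,\qquad\phi_0=0,\qquad A_q=J+Eh_q. \tag{2}$$
Following [1], $\mathbf S$ is *strongly minimal* if (2) is a minimal realization.

Let $R(\mathbf S)$ be the span of all regressors of $\mathbf S$. By (2), it is the smallest subspace which contains $\operatorname{im}B$ and is invariant under every $A_q$. Let $U(\mathbf S)\subseteq\mathbb R^{1\times N}$ be its annihilator. This is the largest space $U$ of rows such that $UB=0$ and $UA_q\subseteq U$ for all $q$. We call $\mathbf S$ *span-reachable* if $U(\mathbf S)=0$.

The first part of the next lemma is the usual uniqueness argument for linear regression.

**Lemma 1.**

1. The systems $\mathbf S=\{h_q\}$ and $\{h_q+g_q\}$ are equivalent if and only if every row of every $g_q$ belongs to $U(\mathbf S)$.
2. If $L$ is an identifiable affine parametrization and $\mathbf S\in L$, then $\operatorname{codim}L\ge Dp\dim U(\mathbf S)$.
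3. If $\operatorname{im}E\subseteq R(\mathbf S)$, then $\mathbf S$ is span-reachable.

*Proof.* Equivalent systems have the same regressors, and $\phi_t$ does not depend on $q_t$. Hence $g_q\phi_t=0$ for every $q$. The converse follows by induction on $t$.

The class of $\mathbf S$ is therefore an affine space of dimension $Dp\dim U(\mathbf S)$. It meets $L$ in exactly one point, which gives part 2.

In part 3, $R(\mathbf S)$ is invariant under $J=A_1-Eh_1$. The images of $E$ and $B$ under the powers of $J$ span $\mathbb R^N$. ∎

Thus a system is determined, among those of its type, by its input-output map exactly when it lies outside the *exceptional set*
$$Z=\{\mathbf S\in\mathbb R^K\mid U(\mathbf S)\ne0\}.$$
This set is algebraic, since it is defined by a rank condition. An affine parametrization which avoids $Z$ is identifiable. The converse is false, because $L$ may cross a non-trivial equivalence class in a single point. The lower bounds must cover this possibility.

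## 3 Main results

### 3.1 The least number of affine constraints

We start with two lemmas. The case $n=1$ of the first is Meshulam's bound [11].

**Lemma 2.** Every affine subspace of $(\mathbb R^{j\times s})^n$ of codimension at most $c$ contains a tuple $(X_1,\dots,X_n)$ with $\sum_i\tau(\operatorname{rank}X_i)\le c$.

*Proof.* See Appendix A. ∎

Put $f_0=Be_1$ and $f_i=Ee_i$ for $1\le i\le p$. Then $h_qf_0$ is the first column of $b_q^1$, and $h_qf_i$ is the $i$th column of $a_q^1$.

**Lemma 3.** Suppose that for every $k=1,\dots,p$ there are modes $q,q'$ and an index $0\le i<k$ such that
$$(h_q-h_{q'})f_i\in e_k+\operatorname{span}\{e_1,\dots,e_{k-1}\}.$$
Then $\mathbf S$ is span-reachable.

*Proof.* We have $f_0\in R(\mathbf S)$. If $f_0,\dots,f_{k-1}\in R(\mathbf S)$, then $R(\mathbf S)$ contains $(A_q-A_{q'})f_i=E(h_q-h_{q'})f_i$, and hence $f_k$. So $\operatorname{im}E\subseteq R(\mathbf S)$, and Lemma 1 applies. ∎

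**Theorem 1** (Affine constraints). *Every identifiable affine parametrization has at least $p(p+1)/2$ constraints. If $D\ge2$, this bound is attained, for all $m,n_y,n_u$, by a parametrization which avoids $Z$.*

*Proof.* For $D\ge2$, require that
$$(h_2-h_1)\begin{bmatrix}f_0&\cdots&f_{p-1}\end{bmatrix}\quad\text{is upper triangular with unit diagonal.} \tag{3}$$
These are $\tau(p)$ independent affine constraints. By Lemma 3, every system satisfying them lies outside $Z$.

For the lower bound, let $L$ be identifiable and of codimension $c$. For a subspace $Y\subseteq\mathbb R^p$, define the linear spaces
$$\Phi_Y=Y^{n_y}\times\mathbb R^{mn_u}\subseteq\mathbb R^N,\qquad \mathcal X_Y=\{\mathbf S\mid h_q\Phi_Y\subseteq Y\text{ for all }q\}.$$
Choose $Y$ of least dimension $r$ such that $L\cap\mathcal X_Y\ne\emptyset$. This is possible because $Y=\mathbb R^p$ qualifies. Consider the surjective linear map
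$$\pi:\mathcal X_Y\to\operatorname{Hom}(\Phi_Y^D,Y),\qquad \pi(\mathbf S)=\begin{bmatrix}h_1|_{\Phi_Y}&\cdots&h_D|_{\Phi_Y}\end{bmatrix}.$$
Its kernel has dimension $Dp(p-r)n_y$.

The regressors of a system in $\mathcal X_Y$ stay in $\Phi_Y$. By Lemma 1, two systems with the same image under $\pi$ are equivalent. Hence $\pi$ is injective on $L\cap\mathcal X_Y$.

Moreover, $\pi(\mathbf S)$ has rank $r$ for every $\mathbf S\in L\cap\mathcal X_Y$. Indeed, if its range were $Y'\subsetneq Y$, then $h_q\Phi_{Y'}\subseteq h_q\Phi_Y\subseteq Y'$ for all $q$, contrary to the choice of $Y$.

By Lemma 2, the affine space $\pi(L\cap\mathcal X_Y)$ has codimension at least $\tau(r)$. Consequently
$$\dim\mathcal X_Y-c\le\dim(L\cap\mathcal X_Y)\le\dim\mathcal X_Y-Dp(p-r)n_y-\tau(r).$$
So $c\ge\tau(r)+Dp(p-r)n_y$, and (1) gives $c\ge\tau(p)$. ∎

**Example 1.** In the SISO case, the single constraint $b_2^1-b_1^1=1$ makes all other coefficients of all modes identifiable. This holds for any orders, and whatever pole-zero cancellations occur in the subsystems.

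**Remark 1.** Constraints (3) cover almost every system up to a change of output coordinates, which depends on the system. Put $\alpha=a_2^1-a_1^1$ and $\beta=(b_2^1-b_1^1)e_1$. The matrix $T=[\beta\ \ \alpha\beta\ \cdots\ \alpha^{p-1}\beta]$ is generically invertible. For the output $T^{-1}y$, the matrix in (3) is the identity.

**Remark 2.** Homogeneous constraints, such as zero patterns or coefficients shared between modes, are much more expensive. They leave the zero system in $L$, so Lemma 1 gives $\operatorname{codim}L\ge Dp^2n_y$. This bound is attained by setting all $a_q^i=0$.

### 3.2 Comparison with systems without switching

**Theorem 2** (One mode). *Let $D=1$.*

1. *Every identifiable affine parametrization has at least $n_up(p+1)/4$ constraints.*
2. *Every affine parametrization which avoids $Z$ has at least $n_up(p+1)/2$ constraints.*
3. *Some entrywise parametrization with $pn_u+n_yp(p-1)/2$ constraints avoids $Z$.*

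*Proof.* See Appendix B. ∎

For $n_y=n_u=n$, parts 2 and 3 match. Avoiding $Z$ then takes exactly $np(p+1)/2$ constraints with one mode and exactly $p(p+1)/2$ with two. The second mode doubles the number of coefficients, yet it divides the number of constraints by $n$.

### 3.3 The least number of fixed coefficients

The constraints (3) concern differences between modes. If only individual coefficients can be fixed, the answer depends on $D$. For $D\ge2$, put
$$\kappa(p,D)=\sum_{k=1}^p\left\lceil\frac{kD}{D-1}\right\rceil .$$
This equals $p(p+1)$ for $D=2$, and $p(p+3)/2$ for $D>p$.

**Theorem 3** (Entrywise constraints). *Let $D\ge2$. Some entrywise parametrization with $\kappa(p,D)$ fixed entries, each equal to $0$ or $1$, avoids $Z$. If $n_u\ge(5p-1)/2$, then every identifiable entrywise parametrization has at least $\kappa(p,D)$ fixed entries.*

*Proof.* See Appendix C. ∎

**Remark 3.** Some condition on $n_u$ is needed. If $p=m=n_u=1$, fixing $b_1^1=1$ gives $A_1f_0=f_1$, and hence span-reachability, although $\kappa(1,D)=2$. For $p=1$ the stated condition is $n_u\ge2$, so in that case it is sharp.

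### 3.4 On the size of the exceptional set

The genericity statements of [1] place the exceptions in a hypersurface. The next theorem gives the exact dimension of $Z$.

**Theorem 4** (Exact genericity). *For all $D\ge1$, the codimension of $Z$ in $\mathbb R^K$ is*
$$\gamma=\min\bigl\{(D-1)(N-1)+m,\ \ D(N-n_y)-p+1,\ \ Dpmn_u\bigr\}.$$
*In particular, $\gamma=m$ if $D=1$, and $\gamma=Dn_u$ in the SISO case with $D\ge2$.*

*Proof.* See Appendix D. ∎

**Corollary 1.** Let $\Pi:\mathbb R^d\to\mathbb R^K$ be an injective polynomial map with $d<\gamma$. For almost every $v\in\mathbb R^K$, the parametrization $\Pi+v$ is identifiable on all of $\mathbb R^d$.

*Proof.* It avoids $Z$ unless $v$ lies in the set of differences $\{z-\Pi(\theta)\mid z\in Z,\ \theta\in\mathbb R^d\}$. This set is semialgebraic, of dimension at most $K-\gamma+d<K$. ∎

We next measure what is lost by using strong minimality as the criterion. Put $M_q=[a_q^{n_y}\ \ b_q^{n_u}]$, and let $M$ be the $Dp\times(p+m)$ matrix obtained by stacking $M_1,\dots,M_D$.

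**Theorem 5** (Limits of strong minimality).

1. *If $m>(D-1)p$, no system is strongly minimal.*
2. *If $m\le(D-1)p$, the systems which are not strongly minimal form a set of codimension $(D-1)p-m+1$. This is less than $\gamma$.*
3. *If $p\le m\le(D-1)p$, the least number of constraints of an affine parametrization consisting of strongly minimal systems is $(p+m)(p+m+1)/2$.*
4. *A SISO system is strongly minimal if and only if $\operatorname{rank}M=2$.*

*Proof.* See Appendix E. ∎

By part 4, the coprimeness hypotheses in [1, Theorem 1] can be dropped. The strongly minimal members of a SISO parametrization are found exactly from the $2\times2$ minors of $M$, without Gröbner bases.

**Example 2.** Let $p=D=2$, $m=1$ and $n_y=n_u=10$, so that there are 120 coefficients. Identifiability takes 3 affine constraints, or 6 fixed coefficients, or 80 homogeneous constraints. The exceptional set has codimension 30, while strong minimality fails in codimension 2. With one mode and the same orders, at least 15 affine constraints are needed.

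**Remark 4.** The lower bounds of Theorems 1 and 2 do not extend to nonlinear parametrizations. Take a non-zero polynomial vanishing on $Z$. After scaling, it is monic in $x_K$, of full degree, in suitable linear coordinates $(x',x_K)$. Then $|x_K|\le C(1+\|x'\|)$ on $Z$ for some $C>0$. The paraboloid $x_K=2C(1+\|x'\|^2)$ therefore avoids $Z$, and it has $K-1$ parameters.

## 4 Concluding remarks

With at least two modes, passing from generic to global identifiability costs exactly $p(p+1)/2$ affine constraints. With one mode, the cost grows with the input order. Three exact values are not determined here:

- the least number of constraints for identifiability when $D=1$, which Theorem 2 gives within a factor of two if $n_y=n_u$;
- the least number of fixed coefficients when $n_u<(5p-1)/2$;
- the least number of constraints for strong minimality when $m<p$.

## Appendix A. On affine spaces of matrices and polynomial rows

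*Proof of Lemma 2.* Let $\mathcal G$ be the affine space, and first let $n=1$. Choose $X_0\in\mathcal G$ of least rank $r$. Intersect $\mathcal G$ with the space of matrices whose columns lie in the range of $X_0$. The codimension of the intersection in that space is at most $c$. We may therefore assume that $j=r$ and that all elements of $\mathcal G$ have full row rank.

For each row $\ell\ne0$, the affine space $\ell\mathcal G$ does not contain $0$. Choose a column $z(\ell)$ such that the linear form $\omega_\ell(X)=\ell Xz(\ell)$ equals $1$ on $\mathcal G$. The linear forms which are constant on $\mathcal G$ make up a space of dimension at most $c$. So it suffices to prove the following claim: for every $k$-dimensional space $\Lambda$ of rows, the forms $\omega_\ell$ with $0\ne\ell\in\Lambda$ span a space of dimension at least $\tau(k)$.

We use induction on $k$, the case $k=0$ being trivial. The columns $z(\ell')$ with $0\ne\ell'\in\Lambda$ span a space of dimension at least $k$. Otherwise some non-zero $\ell\in\Lambda$ would satisfy $\ell X_0z(\ell')=0$ for all such $\ell'$, which fails for $\ell'=\ell$.

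Choose $\ell_1,\dots,\ell_k\in\Lambda$ with independent $z(\ell_i)$, and a column $y$ with $\ell_iy\ne0$ for all $i$. The space $\Lambda'=\{\ell\in\Lambda\mid\ell y=0\}$ has dimension $k-1$. Restrict the forms to the matrices $y\xi$, where $\xi$ is an arbitrary row. Those coming from $\Lambda'$ vanish, while $\omega_{\ell_1},\dots,\omega_{\ell_k}$ are independent. The dimension is thus at least $\tau(k-1)+k=\tau(k)$.

For $n>1$, let $c_1$ be the codimension of the projection of $\mathcal G$ on the first factor. This projection contains some $X_1$ with $\tau(\operatorname{rank}X_1)\le c_1$. The fiber over $X_1$ has codimension at most $c-c_1$ in the remaining factors. Induction on $n$ completes the proof. ∎

From now on we identify a row $\rho=[\rho_y^1\cdots\rho_y^{n_y}\ \rho_u^1\cdots\rho_u^{n_u}]\in\mathbb R^{1\times N}$ with the polynomial row
$$\rho(w)=\Bigl[\ \sum_i\rho_y^iw^{i-1}\quad\sum_i\rho_u^iw^{i-1}\ \Bigr]$$
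of length $p+m$. Then $\rho(0)=[\rho E\ \ \rho B]$ and $w\,(\rho J)(w)=\rho(w)-\rho(0)$. Put
$$P_q(w)=\Bigl[\ I_p-\sum_ia_q^iw^i\quad-\sum_ib_q^iw^i\ \Bigr].$$
For $\ell\in\mathbb R^{1\times p}$ we have
$$\ell P_q(w)=[\ell\ \ 0]-w\,(\ell h_q)(w). \tag{4}$$
Since $A_q=J+Eh_q$, it follows that
$$w\,(\rho A_q)(w)=\rho(w)-(\rho E)P_q(w)\qquad\text{whenever }\rho B=0. \tag{5}$$
Finally, polynomial interpolation and $n_u\le n_y$ show that
$$\rho\mapsto(\rho(1),\dots,\rho(n_u))\quad\text{maps }\mathbb R^{1\times N}\text{ onto }(\mathbb R^{1\times(p+m)})^{n_u}. \tag{6}$$

**Lemma 4.** For $i=1,\dots,n_u$, let $\Lambda_i$ be the space of rows $\ell$ such that $\ell h_1=\dots=\ell h_D$ and $\ell P_1(i)=0$. Then $\dim U(\mathbf S)\ge\sum_i\dim\Lambda_i$.

*Proof.* For $\ell\in\Lambda_i$, the polynomial row $\rho(w)=\ell P_1(w)/(1-w/i)$ represents an element of $\mathbb R^{1\times N}$ with $\rho E=\ell$ and $\rho B=0$. As $\ell P_q=\ell P_1$, identity (5) gives $\rho A_q=i^{-1}\rho$ for all $q$. Hence $\rho\in U(\mathbf S)$. The map $\ell\mapsto\rho$ is linear and injective, and eigenspaces of $A_1$ for distinct eigenvalues are independent. ∎

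## Appendix B. Proof of Theorem 2

**Parts 1 and 2.** Let $L$ have codimension $c$. By (4) and (6), the affine map $\mathbf S\mapsto(P_1(1),\dots,P_1(n_u))$ is onto $(\mathbb R^{p\times(p+m)})^{n_u}$. So the image of $L$ has codimension at most $c$. Lemma 2 gives a system $\mathbf S\in L$ whose ranks $r_i=\operatorname{rank}P_1(i)$ satisfy
$$c\ge\sum_{i=1}^{n_u}\tau(r_i). \tag{7}$$
By Lemma 4, $\dim U(\mathbf S)\ge\sum_i(p-r_i)$.

If $L$ avoids $Z$, then all $r_i$ equal $p$, and (7) proves part 2. If $L$ is identifiable, Lemma 1 gives $c\ge\sum_ip(p-r_i)$. Adding this to (7) and using (1), we obtain $2c\ge n_u\tau(p)$.

**Part 3.** We omit the mode index and impose the following conditions.

- For $i<n_u$, $b^ie_1=0$, and $b^{n_u}e_1=e_1$.
- For $i<n_y$, the matrix $a^i$ is upper triangular.
- The matrix $a^{n_y}$ has ones on its first subdiagonal and zeros below it.

These conditions fix $pn_u+n_yp(p-1)/2$ entries. List unit vectors $g_1,g_2,\dots$ of $\mathbb R^N$ in the following order: lags $1,\dots,n_u$ of the first input, then lags $1,\dots,n_y$ of the first output, then those of the second output, and so on. For every vector but the last, the conditions give
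$$Ag_k\in g_{k+1}+\operatorname{span}\{g_1,\dots,g_k\}.$$
Since $g_1\in\operatorname{im}B$, all the $g_k$ belong to $R(\mathbf S)$. In particular $\operatorname{im}E\subseteq R(\mathbf S)$, and Lemma 1 applies. ∎

## Appendix C. Proof of Theorem 3

**Construction.** Write each $k\in\{1,\dots,p\}$ uniquely as $k=i(D-1)+q-1$, with $i\ge0$ and $2\le q\le D$. Then $i<k$. Fix the entries $k,\dots,p$ of the column $h_qf_i$ at $1,0,\dots,0$. For each $i$ that occurs, also fix the entries $i(D-1)+1,\dots,p$ of $h_1f_i$ at zero.

Lemma 3 applies with $q'=1$. The number of fixed entries is
$$\tau(p)+\#\{(i,k)\mid i\ge0,\ i(D-1)<k\le p\}=\sum_{k=1}^p\Bigl(k+\Bigl\lceil\frac{k}{D-1}\Bigr\rceil\Bigr)=\kappa(p,D).$$

**Lower bound.** Suppose that $L$ is identifiable and entrywise, with $c<\kappa(p,D)$ fixed entries. We will find a member of $L$ in which some combination of the outputs obeys the same equation in every mode, and in which that equation has a large common factor.

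Let $d_{q,j}$ be the number of fixed entries in column $j$ of $h_q$. Put $\nu_t=\#\{(q,j)\mid d_{q,j}\ge t\}$, so that $c=\sum_{t=1}^p\nu_t$. Since $c<\kappa(p,D)$, there is a $t$ such that, with $k=p-t+1$,
$$\nu_t<\frac{kD}{D-1}\le2p.$$
Put $Q_j=\{q\mid d_{q,j}\ge t\}$ and $\mathcal J=\{j\mid Q_j\ne\emptyset\}$. Then $|\mathcal J|\le2p-1$. As $|Q_j|\le D$, we also have
$$\sum_{j\in\mathcal J}(|Q_j|-1)\le\frac{D-1}{D}\,\nu_t<k. \tag{8}$$

Fix a system $\{h_q^0\}\in L$. Consider the rows $\ell$ such that, for each $j\in\mathcal J$, the number $\ell h_q^0e_j$ is the same for all $q\in Q_j$. By (8), this imposes at most $k-1=p-t$ linear equations. The solution space has dimension at least $t$, so it contains a row $\ell$ with at least $t$ non-zero entries. Fix such an $\ell$, call the common values $v_j$, and put
$$\mathcal G=\{\eta\in\mathbb R^{1\times N}\mid\eta e_j=v_j\text{ for all }j\in\mathcal J\}.$$

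For every $\eta\in\mathcal G$, some system in $L$ satisfies $\ell h_q=\eta$ for all $q$. It is built column by column. If $q\in Q_j$, keep column $j$ of $h_q^0$. Otherwise fewer than $t$ entries of that column are fixed. One of its free entries then has a non-zero weight in $\ell$, and we adjust it so that $\ell h_qe_j=\eta e_j$.

The space $\mathcal G$ has codimension at most $2p-1$. By (6) and Lemma 2, applied to matrices with one row, we can choose $\eta\in\mathcal G$ so that at most $2p-1$ of the rows
$$[\ell\ \ 0]-i\,\eta(i),\qquad i=1,\dots,n_u,$$
are non-zero. For the corresponding $\mathbf S\in L$, these rows equal $\ell P_1(i)$ by (4). Lemma 4 gives
$$\dim U(\mathbf S)\ge n_u-2p+1\ge\frac{p+1}{2}.$$
Lemma 1 now yields $c\ge Dp(p+1)/2\ge p(p+1)\ge\kappa(p,D)$, a contradiction. ∎

## Appendix D. Proof of Theorem 4

**Lemma 5** (Chain bases). Let $U=U(\mathbf S)\ne0$. There are integers $1\le j\le p$ and $1\le k_1,\dots,k_j\le n_y$, and rows $\rho_1,\dots,\rho_j$, with the following properties.

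- We have $\rho_a(0)=[\ell_a\ \ 0]$, where $\ell_1,\dots,\ell_j$ are independent.
- The rows $w^i\rho_a$, for $1\le a\le j$ and $0\le i<k_a$, form a basis of $U$.

*Proof.* If $\rho\in U$ and $\rho(0)=0$, then $\rho/w=\rho A_1\in U$ by (5). Hence the spaces $U_k$ of polynomial rows $\rho$ with $w^{k-1}\rho\in U$ decrease from $U_1=U$ to $0$. Their spaces of constant terms $U_k(0)$ also decrease.

Choose a basis of $U_1(0)$ adapted to this filtration. Let $k_a$ be the largest $k$ such that the $a$th basis vector lies in $U_k(0)$, and lift that vector to $\rho_a\in U_{k_a}$. Since $UB=0$, the constant terms have the stated form. The rows $w^i\rho_a$ with $i<k_a$ belong to $U$, which forces $k_a\le n_y$. Their lowest-order terms show that they are independent.

An element of $U$ of lowest order $i$ has the form $w^i\rho$ with $\rho\in U_{i+1}$. Subtracting a combination of the $w^i\rho_a$ with $k_a>i$ raises its lowest order. Repeating this step shows that these rows span $U$. ∎

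We use the following standard facts about a semialgebraic map from $X$ onto $X'$ [14]. If all fibers have dimension at most $e$, then $\dim X\le\dim X'+e$. If all fibers have dimension at least $e$, then $\dim X\ge\dim X'+e$.

**The codimension is at least $\gamma$.** Let $V_k$ be the space of polynomial rows whose output part has degree at most $n_y-k$, and whose input part has degree at most $n_u-k$ and vanishes at $0$. Its dimension is
$$\mu(k)=p(n_y-k+1)+m\max(n_u-k,0).$$
The rows in Lemma 5 satisfy $\rho_a\in V_{k_a}$.

Fix $j,k_1,\dots,k_j$, and put $\sigma=\sum_ak_a$. Consider tuples $\boldsymbol\rho\in\prod_aV_{k_a}$ with independent constant terms $[\ell_a\ \ 0]$. For such a tuple, the rows $w^i\rho_a$ with $i<k_a$ span a space $W(\boldsymbol\rho)$ of dimension $\sigma$. Define
$$\mathcal I=\{(\boldsymbol\rho,\mathbf S)\mid W(\boldsymbol\rho)A_q\subseteq W(\boldsymbol\rho)\text{ for all }q\}.$$
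By Lemma 5, $Z$ is covered by the projections to $\mathbb R^K$ of finitely many such semialgebraic sets.

For fixed $\boldsymbol\rho$, the condition $\rho_aJ+\ell_ah_q\in W(\boldsymbol\rho)$ prescribes each $\ell_ah_q$ modulo $W(\boldsymbol\rho)$. The $\ell_a$ are independent, so
$$\dim\mathcal I\le\sum_a\mu(k_a)+K-Dj(N-\sigma).$$

Now replace each $\rho_a$ by $\rho_a+\sum_bc_{ab}(w)\rho_b$, where $c_{ab}$ is a polynomial with small coefficients and degree at most $k_b-k_a$. The new tuple is admissible and gives the same space $W(\boldsymbol\rho)$. Different choices of the $c_{ab}$ give different tuples. The number of free coefficients is
$$\sum_{a,b}\max(k_b-k_a+1,0)\ge\sum_{a,b}(k_b-k_a+1)=j^2.$$
So every non-empty fiber of the projection $\mathcal I\to\mathbb R^K$ has dimension at least $j^2$. The image therefore has codimension at least
$$Dj(N-\sigma)-\sum_a\mu(k_a)+j^2=\sum_{a=1}^j\bigl(D(N-jk_a)-\mu(k_a)+j\bigr).$$

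Each summand is concave in $k_a\in[1,n_y]$, so it is smallest at an endpoint. Since $\mu(1)=N-m$ and $\mu(n_y)=p$, the sum is at least the smaller of
$$G_1(j)=j\bigl((D-1)(N-j)+m\bigr),\qquad G_2(j)=j\bigl(D(N-jn_y)-p+j\bigr).$$
Both functions are concave in $j\in[1,p]$. Also $G_1(p)\ge G_1(1)$, because $p(N-p)-(N-1)=(p-1)(N-p-1)\ge0$. The codimension is thus at least $\min\{G_1(1),G_2(1),G_2(p)\}=\gamma$.

**The codimension is at most $\gamma$.** We exhibit a subset of $Z$ for each of the three terms. Let $\mathbf S^0$ be the system with $a_q^1=e_1e_1^T$ for all $q$ and all other coefficients zero. For this system, $1$ is a simple eigenvalue of both $a_1^1$ and $A_1$.

*First term.* Choose freely a row $\rho$ with first entry $1$ and $\rho B=0$, scalars $\lambda_q$, and rows $2,\dots,p$ of every $h_q$. The equations $(\rho E)h_q=\lambda_q\rho-\rho J$ determine the first rows. They say that $\rho A_q=\lambda_q\rho$, so the resulting system is in $Z$. The number of parameters is
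$$(N-m-1)+D+(K-DN)=K-G_1(1).$$
The parameters for which $\lambda_1$ is a simple eigenvalue of $A_1$ form an open set. It is non-empty, as $\mathbf S^0$ shows. On this set the system determines $\rho$, and hence all parameters, up to finitely many choices. So $\dim Z\ge K-G_1(1)$.

*Second term.* Choose freely a row $\ell\in\mathbb R^{1\times p}$ with first entry $1$, scalars $\lambda_q^i$, and rows $2,\dots,p$ of every $h_q$. Determine the first rows from $\ell a_q^i=\lambda_q^i\ell$ and $\ell b_q^i=0$. Then $\ell y_t=0$ on all trajectories, so the system is in $Z$. The number of parameters is
$$(p-1)+Dn_y+(K-DN)=K-G_2(1).$$
The map from parameters to systems is finite-to-one on the non-empty open set where $\lambda_1^1$ is a simple eigenvalue of $a_1^1$. So $\dim Z\ge K-G_2(1)$.

*Third term.* The systems with all $b_q^i=0$ have zero output. They form a linear subspace of $Z$ of codimension $Dpmn_u=G_2(p)$.

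**The special cases.** For $D=1$ the three terms are $m$, $(p-1)(n_y-1)+mn_u$ and $pmn_u$, so $\gamma=m$. For $p=m=1$ the last two terms equal $Dn_u$. If $D\ge2$, the first exceeds this by at least $(D-2)(n_u-1)\ge0$. ∎

## Appendix E. Proof of Theorem 5

By [3], the realization (2) is minimal if and only if it is span-reachable and observable. Observability means that no non-zero subspace of $\bigcap_q\ker h_q$ is invariant under all $A_q$.

On such a subspace every $A_q$ equals the nilpotent map $J$, so the subspace contains a non-zero vector of $\ker J$. Conversely, any non-zero vector of $\ker J\cap\bigcap_q\ker h_q$ spans such a subspace. Let $F\in\mathbb R^{N\times(p+m)}$ insert a vector into the last output block and the last input block. Then $\ker J=\operatorname{im}F$ and $h_qF=M_q$. Therefore
$$\mathbf S\text{ is strongly minimal}\iff\mathbf S\notin Z\ \text{ and }\ \operatorname{rank}M=p+m. \tag{9}$$

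**Lemma 6.** If the $2p$ rows of $M_q$ and $M_{q'}$ are independent for some modes $q,q'$, then $\mathbf S\notin Z$.

*Proof.* Suppose that $U=U(\mathbf S)\ne0$, and take the basis of Lemma 5. If $i<k_a-1$, then $w^i\rho_a=(w^{i+1}\rho_a)J$, and this row annihilates $F$. Hence $\dim UF\le j$. But $UF$ contains the rows $\rho_aA_qF=\ell_aM_q$ and $\rho_aA_{q'}F=\ell_aM_{q'}$ for $a=1,\dots,j$. These $2j$ rows are independent, a contradiction. ∎

**Part 1.** Here $M$ has fewer than $p+m$ rows, so (9) cannot hold.

**Part 2.** The matrices $M$ of rank less than $p+m$ form a set of codimension $Dp-(p+m)+1=(D-1)p-m+1$. Since $N-1\ge N-n_y\ge p$, each term in the definition of $\gamma$ exceeds $(D-1)p$. So $Z$ has larger codimension, and the claim follows from (9).

**Part 3.** The map $\mathbf S\mapsto M$ is linear and onto. By (9) and Lemma 2, at least $\tau(p+m)$ constraints are needed. Conversely, require the first $p+m$ rows of $M$ to form an upper triangular matrix with unit diagonal. This imposes $\tau(p+m)$ constraints and gives $\operatorname{rank}M=p+m$. As $p+m\ge2p$, the rows of $M_1$ and $M_2$ are independent. Lemma 6 and (9) give strong minimality.

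**Part 4.** Necessity follows from (9). If $p=m=1$ and $M$ has rank $2$, then two of its rows are independent, and Lemma 6 and (9) apply. ∎
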